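# Smallest Safe Radius of an $L^1$ Ambiguity Set around a Kernel Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Guan protect a two-stage stochastic program against all distributions in an $L^1$ ball around a kernel density estimator. For $N$ samples in dimension $K$, they derive a radius of order $N^{-2/(K+4)}$. We study how far the radius can be reduced if the robust objective must still dominate the true one, simultaneously for all programs whose recourse function is convex in the random vector. We assume that the density is supported in the interior of a compact convex sample space. At the usual bandwidth $N^{-1/(K+4)}$, for a compactly supported kernel and densities with Lipschitz gradient, the smallest such radius has order $N^{-1/2}$ if $K\le5$ and $N^{-5/(K+4)}$ if $K\ge7$. For $K=6$ our bounds differ by a factor $\log N$. These are cases of a three-term formula that covers every Hölder exponent, bandwidths from $N^{-1/K}$ to $1/\log N$, and the Gaussian kernel. The formula is sharp up to constants, apart from logarithmic gaps in specified dimensions. The lower bound comes from explicit linear programs with one recourse variable. If second-stage costs may be random, the original order cannot be reduced at the usual bandwidth.

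*Key words:* stochastic programming; distributional ambiguity; kernel density estimation; lower bounds

## 1 Introduction

A two-stage stochastic program (TSP) selects a decision $x$ before a random vector $\xi\in\Omega\subseteq\mathbb R^K$ with distribution $\mathbb P$ is observed:

$$
\text{(TSP)}\qquad z^*=\min_{x\in X}\ c^\top x+\mathbb E_{\mathbb P}[Q(x,\xi)],\qquad Q(x,\xi)=\min_y\{q^\top y:\ Wy+Tx\le b\}.
$$

The data $(q,W,T,b)$ may depend on $\xi$. When $\mathbb P$ is known only through independent samples $\xi^1,\dots,\xi^N$, Jiang and Guan [8] form a kernel density estimator (KDE) $f_0$, with distribution $\mathbb P_0$, and solve the risk-averse program

$$
\text{(RTSP)}\qquad z(d)=\min_{x\in X}\ c^\top x+R_d(Q(x,\cdot)),\qquad R_d(g)=\sup_{\|f'-f_0\|_1\le d}\int_\Omega gf',
$$

where $f'$ ranges over densities on $\Omega$. For $d<2$, they show that $R_d$ gives weight $1-d/2$ to a conditional value-at-risk and weight $d/2$ to the worst-case cost. They match the radius to the error of an optimally tuned KDE, which gives $d\asymp N^{-2/(K+4)}$, while their experiments take $d$ proportional to $1/N$.

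A ball that contains $\mathbb P$ makes the objective of RTSP an upper bound on that of TSP. In this paper, we ask which radius that conclusion actually requires. We call $d$ *safe* for a given sample if

$$
\mathbb E_{\mathbb P}[g(\xi)]\le R_d(g)\qquad\text{for every convex } g:\mathbb R^K\to\mathbb R. \tag{1}
$$

Suppose that $q$ and $W$ are fixed, $T$ and $b$ are affine in $\xi$, and $Q$ is finite on $X\times\Omega$. Then $Q(x,\cdot)$ is a maximum of finitely many affine functions on $\Omega$, and every such maximum arises in this way. Hence (1) says exactly that RTSP never understates the cost of a decision in any such program, whatever its size or integrality restrictions.

One line of research obtains radii of order $N^{-1/2}$ for a fixed problem, under conditions on the complexity of its loss class (see, e.g., [6] and [7]). Guarantees for all problems at once usually come from confidence sets, such as the Wasserstein balls of [12] and the test-based sets of [1]. For convex functions, the entropy bound of Bronshtein [3] gives a uniform sampling error of order $N^{-2/K}$ when $K\ge5$ (see, e.g., [4]). Dentcheva and Lin [5] observed that kernel smoothing raises a convex objective, by Jensen's inequality. Under our assumptions these two facts give a safe radius of order $N^{-2/K}$, the best bound we know how to read off from earlier work.

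A second line of research estimates distributions in weak metrics. When the density and the test functions both have two derivatives and $K\ge5$, the minimax error is $N^{-4/(K+4)}$ (see [10] and [15]). Niles-Weed and Berthet [13] showed that vanishing densities change Wasserstein rates, and Kim et al. [9] developed tests for convex order. These works do not quantify how much sampling error the smoothing bias cancels, which is what determines the safe radius.

Under Assumptions (A1)–(A4) below, we obtain the following results.

- For $\beta$-Hölder densities and a compactly supported kernel of bandwidth $h$, the smallest safe radius has order
$$
N^{-1/2}+N^{-1/2}h^{(4+\beta-K)/2}+N^{-1}h^{2-K}.
$$
This is sharp up to constants when $K>4+\beta$, and up to logarithms in every dimension. For the Gaussian kernel, the middle term acquires an explicit logarithmic factor.
- At $h\asymp N^{-1/(K+4)}$, with a compactly supported kernel and $K\ge9$, the radius of [8] can be raised to the power $2$ for bounded densities, $5/2$ for $\beta=2$, and $3$ for every $\beta\ge4$. None of these powers can be increased. A radius proportional to $1/N$ is too small in every dimension.
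- When the middle term dominates and the kernel has compact support, the resulting bounds have minimax optimal accuracy on recourse functions with no kink within distance $h$ of the support. The comparison is with all data-driven methods.
- If $q$ may be random and $h\asymp N^{-1/(K+4)}$, the order $N^{-2/(K+4)}$ is necessary.

Section 2 states the assumptions and proves the upper bound. Section 3 gives the lower bounds, and Section 4 concludes.

## 2 Safe Radius for the Risk-Averse Program

In this section, we describe the setting in Section 2.1 and bound the safe radius from above in Section 2.2. We write $\mathbb Pg$ for $\mathbb E_{\mathbb P}[g(\xi)]$, $\mathbb P_N$ for the empirical distribution, and $S_\tau$ for the closed $\tau$-neighborhood of a set $S$.

### 2.1 Assumptions and Confidence Set

**(A1)** The sets $S$ and $\Omega$ are compact and convex with nonempty interiors, and $S_{2\tau}\subseteq\Omega$ for some $\tau>0$.

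**(A2)** The density $f$ of $\mathbb P$ belongs to the class $\mathcal F_\beta(L)$ of $\beta$-Hölder densities on $\mathbb R^K$ that vanish outside $S$. For $\beta=0$, this means $f\le L$. For $\beta>0$, derivatives of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

**(A3)** The kernel $\varphi$ is either standard Gaussian or *compact*. A compact kernel is an even probability density, supported in the unit ball and bounded away from zero near the origin.

**(A4)** The bandwidth is deterministic and satisfies $N^{-1/K}\le h\le1/\log N$.

As in [8], $f_0$ is the function $N^{-1}h^{-K}\sum_n\varphi((\cdot-\xi^n)/h)$, restricted to $\Omega$ and renormalized. The positive constants $C$ and $\kappa$, and those implicit in $\lesssim$ and $\asymp$, depend only on $K,S,\Omega,\tau,\beta,L,\varphi$. They may change from line to line. We always assume that $N$ exceeds such a constant.

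Let $V$ have density $h^{-K}\varphi(\cdot/h)$ conditioned on $|V|\le\tau$, and put $Ag(\xi)=\mathbb E[g(\xi+V)]$. The next lemma shows that the radius acts as an additive margin.

**Lemma 1** *Let $g$ be continuous with $\min_\Omega g=0$ and $\max_\Omega g=1$. Then*
$$R_d(g)\le\mathbb P_NAg+d/2+1/N.$$
*If $g$ is also convex and $d\le2$, then, with $\gamma=\tau/(\tau+\operatorname{diam}\Omega)$,*
$$R_d(g)\ge\mathbb P_NAg+\gamma d/2-1/N.$$

*Proof:* Deferred to Appendix A. ∎

Let $\mathcal G$ be the set of $C^\infty$ convex functions on $\mathbb R^K$ with $0\le g\le1$ on $\Omega$. For $g\in\mathcal G$,

$$
|\nabla g|\le1/\tau\ \text{ on }S_\tau,\qquad \Delta g\ge0,\qquad\int_{S_\tau}\Delta g\lesssim1. \tag{2}
$$

The first bound follows by moving a distance $\tau$ along the gradient. The last follows by integrating by parts against a cutoff supported in $\Omega$.

Bronshtein's theorem [3] states that uniformly bounded, uniformly Lipschitz convex functions on a convex body in $\mathbb R^K$ have sup-norm $u$-nets of log-cardinality $O(u^{-K/2})$. By (2), it applies to $\mathcal G$ on $S_\tau$.

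### 2.2 Upper Bound

Put $\eta=Nh^{K+\beta}$. Let $\lambda=h$ for a compact kernel and $\lambda=h\sqrt{\log(e+\eta)}$ for the Gaussian kernel. Then $\lambda\to0$ by (A4). Define

$$
\rho=\frac1{\sqrt N}+\frac{\lambda^{(4+\beta-K)/2}}{\sqrt N}+\frac{h^{2-K}}N. \tag{3}
$$

Let $\bar\rho$ be the same expression with two modifications. The second term is multiplied by $\log N$ if $K=4+\beta$. The third is multiplied by $\log^2N$ if $K=4$, or if $K$ is even and $4<K<4+\beta$. In all other cases $\bar\rho=\rho$.

**Theorem 1** *Assume (A1)–(A4), and let $\alpha\in(0,1)$. With probability at least $1-\alpha$, every radius*
$$d\ge C\Big(\bar\rho+\sqrt{\log(1/\alpha)/N}\Big)$$
*is safe.*

The proof splits $g$ into dyadic scales and charges the sampling error at each scale to the Jensen gap $Ag-g$. We first state three lemmas.

Fix a smooth radial probability density $\psi$ that is positive exactly on the open unit ball. Write $\psi_r=r^{-K}\psi(\cdot/r)$ and $g_r=g*\psi_r$. Fix an integer $l$ with $2^l\ge5\sqrt K$. Given $r_0>0$, put
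$$r_j=2^jr_0,\qquad D_jg=g_{r_{j+1}}-g_{r_j}\qquad(j\ge-1),$$
and let $J$ be the largest integer with $r_{J+l}\le\tau$.

**Lemma 2** *(i) There is a smooth radial function $\Phi\ge0$, supported in $\{|u|\le2\}$ and positive on $\{|u|\le1\}$, such that for $g\in\mathcal G$,*
$$
D_jg(\xi)=r_j^{2-K}\int\Phi\Big(\frac{\xi-y}{r_j}\Big)\Delta g(y)\,dy. \tag{4}
$$
*(ii) There is $r_0\in[\kappa h,h/2]$ such that every $g\in\mathcal G$ satisfies*
$$
Ag\ \ge\ \bar g:=g_{r_0}+\sum_{j=0}^{J-1}w_jD_jg.
$$
*Here $w_j=0$ for a compact kernel, and $w_j=\exp(-C_14^j)$ for the Gaussian kernel, with $C_1>0$ a constant.*

*Proof:* Deferred to Appendix B. ∎

We use this $r_0$ from now on, so $J\lesssim\log N$. For $0\le j<J$, let $B_i$ be the half-open cubes of a grid of side $r_j$ that meet $S$, and let $z_i$ be their centers. Fix a smooth $\chi:\mathbb R^K\to[0,1]$ that equals one on $[-3,3]^K$ and vanishes outside $[-4,4]^K$. Define the local curvatures and their mean by

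$$
a_i(g)=r_j^{2-K}\int\chi\Big(\frac{y-z_i}{r_j}\Big)\Delta g(y)\,dy,\qquad M_j(g)=\sum_ia_i(g)\,\mathbb P(B_i).
$$

Every $y$ in the support of the $i$th cutoff is within $r_{j+l}$ of every point of $B_i$, and so lies in $S_\tau$.

**Lemma 3** *If $K\ge3$, $0\le j<J$, and $\theta\in(0,1]$, then*
$$
\mathbb E\sup_{g\in\mathcal G}\Big\{|(\mathbb P_N-\mathbb P)D_jg|-\theta M_j(g)\Big\}\lesssim\frac{r_j^{2-K}}{N\theta}.
$$

*Proof:* Deferred to Appendix C. ∎

**Lemma 4** *Let $\nu$ be the largest even integer less than $\beta$, with $\nu=0$ if $\beta=0$. For $g\in\mathcal G$ and $0\le j<J$,*
$$
M_j(g)\lesssim\mathbb PD_{j+l}\,g,\qquad M_j(g)\lesssim2^{j(2+\nu)}\,\mathbb PD_{-1}g+r_j^{2+\beta}.
$$

*Proof:* Deferred to Appendix D. ∎

*Proof of Theorem 1:* Let $Z=\sup_{g\in\mathcal G}(\mathbb Pg-\mathbb P_NAg)$. Inequality (1) is preserved by positive scaling, by adding constants, and by uniform limits on $\Omega$. Also, every $d\ge2$ is safe. By Lemma 1, $d$ is therefore safe whenever $\gamma d/2\ge Z+1/N$.

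Changing one sample changes $Z$ by at most $1/N$. The bounded differences inequality [2] gives $Z\le\mathbb EZ+\sqrt{\log(1/\alpha)/(2N)}$ with probability at least $1-\alpha$. It remains to prove $\mathbb EZ\lesssim\bar\rho$.

If $K\le3$, we use $Ag\ge g$ and Dudley's entropy bound [2] to get $\mathbb EZ\lesssim N^{-1/2}\int_0^1u^{-K/4}du\lesssim N^{-1/2}$.

Now let $K\ge4$. We have $\bar g=g_{r_J}-\sum_{j=0}^{J-1}(1-w_j)D_jg$, and $g_{r_0}-g\ge D_{-1}g$ by Jensen's inequality. Lemma 2 then gives

$$
\begin{aligned}
\mathbb Pg-\mathbb P_NAg&\le(\mathbb P-\mathbb P_N)\bar g-\mathbb P(\bar g-g)\\
&\le|(\mathbb P_N-\mathbb P)g_{r_J}|+\sum_{j=0}^{J-1}|(\mathbb P_N-\mathbb P)D_jg|-\mathbb PD_{-1}g-\sum_{j=0}^{J-1}w_j\mathbb PD_jg.
\end{aligned}\tag{5}
$$

The first term is at most $\int_\Omega|(\mathbb P_N-\mathbb P)\psi_{r_J}(\cdot-y)|\,dy$. This has expectation $O(N^{-1/2})$ because $r_J\asymp1$.

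For a compact kernel, set $j_0=0$. For the Gaussian kernel, let $j_0$ be the least $j\ge0$ with $1/w_{j+l}>\eta^{1/4}$. In both cases $r_{j_0}\asymp\lambda$, and hence $j_0+l<J$. Put
$$H=\sum_{j=0}^{J-1}2^{j(4+\nu-K)/2},\qquad \omega_j=2^{j(4+\nu-K)/2}/H,$$
and choose

$$
\theta_j=\begin{cases}\kappa w_{j+l},&0\le j<j_0,\\ \min\big\{(Nr_j^{K+\beta})^{-1/2},\ \kappa\,\omega_j2^{-j(2+\nu)}\big\},&j_0\le j<J.\end{cases}
$$

Apply the first bound of Lemma 4 for $j<j_0$ and the second for $j\ge j_0$. For $\kappa$ small enough,

$$
\sum_{j=0}^{J-1}\theta_jM_j(g)\le\mathbb PD_{-1}g+\sum_{j=0}^{J-1}w_j\mathbb PD_jg+\frac C{\sqrt N}\sum_{j=j_0}^{J-1}r_j^{(4+\beta-K)/2}. \tag{6}
$$

Combining (5), (6), and Lemma 3 yields

$$
\mathbb EZ\lesssim\frac1{\sqrt N}+\frac1{\sqrt N}\sum_{j=j_0}^{J-1}r_j^{(4+\beta-K)/2}+\frac{h^{2-K}H^2}N+\sum_{0\le j<j_0}\frac{r_j^{2-K}}{Nw_{j+l}}. \tag{7}
$$

If the last sum is nonempty, then $\eta>1$, and the sum is at most a constant times

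$$
\frac{h^{2-K}\eta^{1/4}}N=\frac{h^{(4+\beta-K)/2}}{\sqrt N}\,\eta^{-1/4}\lesssim\frac{\lambda^{(4+\beta-K)/2}}{\sqrt N}.
$$

For the remaining terms, we distinguish three cases.

(i) If $K>4+\beta$, the first sum in (7) is $O(\lambda^{(4+\beta-K)/2})$ and $H\lesssim1$.

(ii) If $K=4+\beta$, that sum is $O(\log N)$. Moreover, $H\lesssim1$ if $\beta>0$, and $H\lesssim\log N$ if $\beta=0$.

(iii) If $4\le K<4+\beta$, we run the argument with $\beta'=\min\{\beta,K-7/2\}$, using $\mathcal F_\beta(L)\subseteq\mathcal F_{\beta'}(CL)$. Since $\beta'>K-4$, both sums in (7) contribute $O(N^{-1/2})$. For odd $K$ we have $\nu=K-5$ and $H\lesssim1$. For even $K$ we have $\nu=K-4$ and $H\lesssim\log N$.

In each case $\mathbb EZ\lesssim\bar\rho$. ∎

**Remark 1** *If $F(x,\cdot)$ is convex, so is $(F(x,\cdot)-t)^+$ for every $t$. A safe radius therefore also makes the reformulated expectation and conditional value-at-risk constraints of [8, Propositions 3 and 4] valid under $\mathbb P$ for every such $F$.*

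## 3 Lower Bounds

In this section, we show in Section 3.1 that each term of (3) is necessary. Section 3.2 compares RTSP with arbitrary methods, and Section 3.3 treats random costs. Throughout, $L$ is at least a constant that depends only on $S$ and $\beta$.

### 3.1 Programs That Require the Full Radius

**Theorem 2** *Assume (A1), (A3), and (A4). There are a density $f\in\mathcal F_\beta(L)$ and a two-stage linear program, both depending on $N$ and $h$ but not on the sample, such that with probability at least $1/3$,*
$$
z(d)\le z^*-\kappa\rho\qquad\text{for all }d\le\kappa\rho.
$$
*The program has at most $N+1$ continuous first-stage variables, one recourse variable, and $|Q|\le C$ on $X\times\Omega$. Only its right-hand side is random, and it is affine in $\xi$.*

Thus a smaller radius, even one selected from the data, can make RTSP report a cost that no decision achieves.

*Proof:* We translate and enlarge coordinates by a fixed factor, which changes $h$ and $\rho$ only by constants. We may then assume that $S$ contains $[0,1]^K$ and the unit ball $B_0$ centered at $z_0=(-4,0,\dots,0)$. Fix smooth probability densities $f_B$ supported in $B_0$ and $\zeta$ supported in $[-1/4,1/4]^K$.

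Suppose first that $\rho\le C_2N^{-1/2}$, where $C_2$ is a large constant chosen at the end. Take $f=f_B$, $c=0$, and $Q(x,\xi)=\min\{y:y\ge\xi_1\}$. Lemma 1 gives $z(d)-z^*\le(\mathbb P_N-\mathbb P)\xi_1+C(d+1/N)$, and the central limit theorem proves the claim. We may therefore assume that $\rho>C_2N^{-1/2}$.

**The program.** Let $t\in(0,1/8]$, and let $s$ be small, with $1/s$ an integer and $ts\ge h$. Partition $[0,1]^K$ into $M=s^{-K}\le N$ cubes $B_1,\dots,B_M$ with centers $z_i$. Our densities will be supported in $B_0\cup[0,1]^K$. Put $p_i=\mathbb P(B_i)$ and $\hat p_i=\mathbb P_N(B_i)$, and define the affine functions $\ell_i(\xi)=|\xi|^2-|\xi-z_i|^2$. Take

$$
X=[-ts^2,ts^2]^{M+1},\qquad c=-p,\qquad Q(x,\xi)=\min\{y:\ y\ge\ell_i(\xi)+x_i,\ 0\le i\le M\}. \tag{8}
$$

Shifting tangent planes of a paraboloid is a classical packing device for convex functions (cf. [3]), and (8) is a semi-discrete transport dual. On $B_i$ we have $Q(0,\cdot)=\ell_i$ and $Q(x,\cdot)\ge\ell_i+x_i$. Hence $x=0$ is optimal for TSP, and $z^*=\mathbb PQ(0,\cdot)$.

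**The effect of smoothing.** Call $\{\xi:\|\xi-z_i\|_\infty\le(1/2-2t)s\}$ the core of $B_i$. Let $\Gamma$ be the part of $[0,1]^K$ outside the cores, which has volume at most $4Kt$. For $\xi\in B_i$, consider the excess
$$e(\xi,v)=Q(x,\xi+v)-\ell_i(\xi+v)-x_i.$$

Let $i,j\ge1$ and $|v|\le ts$. Write $\xi+v-z_i=su$ and $z_j-z_i=sk$ with $k\in\mathbb Z^K$. Then
$$\ell_j(\xi+v)-\ell_i(\xi+v)=s^2\sum_{a=1}^K(2k_au_a-k_a^2).$$
Since $\|u\|_\infty\le1/2+t$, each summand is at most $2t$. If $\xi$ is in the core, then $\|u\|_\infty\le1/2-t$, and each summand with $k_a\ne0$ is at most $-2t$. The piece $\ell_0+x_0$ is inactive because $z_0$ is far away. As $|x_j-x_i|\le2ts^2$, we obtain

$$
0\le e(\xi,v)\le(2K+2)ts^2\,\mathbf 1_\Gamma(\xi)\qquad(|v|\le ts). \tag{9}
$$

For $|v|>ts$ we use $e(\xi,v)\le|\xi+v-z_i|^2+2ts^2\le Ct^{-2}|v|^2$. These values contribute at most $Cs^2\delta$ to $\mathbb E\,e(\xi,V)$, where $C$ does not depend on $t$ or $s$. Here $\delta=0$ for a compact kernel and $\delta=\exp(-t^2s^2/(4h^2))$ for the Gaussian kernel. Finally, if $\xi\in B_0$, then $e(\xi,v)=0$ for $|v|\le1/2$, so $\mathbb E\,e(\xi,V)\le C/N$.

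We evaluate RTSP at $x_0=0$ and $x_i=-ts^2\operatorname{sign}(\hat p_i-p_i)$. Since $\mathbb EV=0$, Lemma 1 gives

$$
z(d)\le z^*-G+C(d+1/N), \tag{10}
$$

where

$$
G=(\mathbb P-\mathbb P_N)Q(0,\cdot)+ts^2\Big(\sum_{i=1}^M|\hat p_i-p_i|-(2K+2)\mathbb P_N(\Gamma)\Big)-Cs^2\delta\,\mathbb P_N([0,1]^K).
$$

One sample changes $G$ by $O(1/N)$, so $\operatorname{Var}G\lesssim1/N$ by the Efron–Stein inequality [2].

A centered binomial variable $Y$ with variance $\sigma^2$ has $\mathbb EY^4\le\sigma^2+3\sigma^4$. Hölder's inequality then gives $\mathbb E|Y|\ge\sigma^2/\sqrt{1+3\sigma^2}$. Thus, when $p_i\le1/2$,

$$
\mathbb E|\hat p_i-p_i|\gtrsim\min\{p_i,\sqrt{p_i/N}\}. \tag{11}
$$

We now choose $f$ according to the largest term of (3).

**Case 1.** Suppose the second term is largest. Then $K>4+\beta$. Also $\eta\ge1$, since the second term is at most $\sqrt\eta$ times the third. Take $t=1/8$ and $s\in[\Lambda\lambda,2\Lambda\lambda]$ for a large constant $\Lambda\ge8$. Put

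$$
m=s^\beta/4,\qquad f=(1-m)f_B+m\sum_{i=1}^M\zeta\Big(\frac{\cdot-z_i}s\Big). \tag{12}
$$

The bumps have disjoint supports, width $O(s)$, and height $O(s^\beta)$, so $f\in\mathcal F_\beta(L)$. Moreover $\mathbb P(\Gamma)=0$, and $Np_i=Ns^{K+\beta}/4\ge1$ for $i\ge1$. By (11),
$$\mathbb EG\ge s^2m\big(\kappa(Ns^{K+\beta})^{-1/2}-C\delta\big).$$
For the Gaussian kernel,
$$\delta\le(e+\eta)^{-\Lambda^2/256},\qquad Ns^{K+\beta}\le\eta\big(2\Lambda\sqrt{\log(e+\eta)}\big)^{K+\beta}.$$
A large $\Lambda$ therefore makes the negative term at most half of the positive one, uniformly in $\eta\ge1$. Hence $\mathbb EG\gtrsim N^{-1/2}s^{(4+\beta-K)/2}\asymp\rho$.

**Case 2.** Suppose the third term is largest. Take $s\in[\Lambda h,2\Lambda h]$ with $\Lambda\ge1/t$, and put

$$
m=1/(Ns^K)\le1/2,\qquad f=(1-m)f_B+m\,\zeta\big(\cdot-(\tfrac12,\dots,\tfrac12)\big).
$$

Again $f\in\mathcal F_\beta(L)$. Now $Np_i$ is the average of the shifted bump over $B_i$. As $s\to0$, this exceeds a fixed positive number on a fixed fraction of the cubes. By (11), $\sum_{i\ge1}\mathbb E|\hat p_i-p_i|\ge\kappa m$, with $\kappa$ independent of $t$ and $\Lambda$. Also $\mathbb P(\Gamma)\le4Kt\|\zeta\|_\infty m$. Thus
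$$\mathbb EG\ge s^2m(\kappa t-Ct^2-C\delta).$$
Choosing first $t$ small and then $\Lambda$ large gives $\mathbb EG\gtrsim h^{2-K}/N\asymp\rho$.

In both cases, if $C_2$ is large enough, Chebyshev's inequality gives $G\ge\mathbb EG/2$ with probability at least $1/2$. The claim follows from (10). ∎

For fixed $\alpha\in(0,1/3)$, let $d^*$ be the infimum of the radii that are safe with probability at least $1-\alpha$ under every $f\in\mathcal F_\beta(L)$. Theorems 1 and 2 give $\rho\lesssim d^*\lesssim\bar\rho$, where the constants may now depend on $\alpha$.

**Corollary 1** *Assume (A1) and (A3). Let $h$ be a fixed multiple of $N^{-1/(K+4)}$, and put $\bar\beta=\min\{\beta,4\}$.*

1. *If $K<4+\bar\beta$, then $d^*\asymp N^{-1/2}$.*
2. *If $K=4+\bar\beta$, then $N^{-1/2}\lesssim d^*\lesssim N^{-1/2}\log N$.*
3. *If $K>4+\bar\beta$, then $d^*\asymp N^{-(4+\bar\beta/2)/(K+4)}$, except that for the Gaussian kernel with $\beta<4$ this order is multiplied by $(\log N)^{-(K-4-\beta)/4}$.*

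*Proof:* Apply Theorem 1 with $\bar\beta$ and Theorem 2 with $\beta$. The third term of (3) has order $N^{-6/(K+4)}$. Its factor $\log^2N$ can occur only for $K\in\{4,6\}$, where the term remains $o(N^{-1/2})$. For the second term, note that $\eta\asymp N^{(4-\beta)/(K+4)}$. ∎

**Remark 2** *The setting behind the radius of [8] is $\beta=2$. For $K=8$ and a compact kernel, that radius has order $N^{-1/6}$, the entropy argument of Section 1 gives $N^{-1/4}$, and the correct order is $N^{-5/12}$. Example (12) explains the exponent. Smoothing gives no protection when the kinks of $Q$ lie in gaps of the support, but smoothness of $f$ limits the mass that fits between closely spaced gaps.*

### 3.2 Comparison with Arbitrary Methods

Let $\mathcal G_h(\mathbb P)$ consist of the convex piecewise linear functions with $0\le g\le1$ on $\Omega$ that are affine on every ball of radius $h$ centered in the support of $\mathbb P$. A compact kernel adds no bias to these functions, so the radius alone accounts for the safety margin. The next theorem shows that, in the regime of the middle term, no other method has better worst-case accuracy on them.

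**Theorem 3** *Assume (A1)–(A4) with a compact kernel, $K>4+\beta$, and $Nh^{K+\beta}\ge1$.*

*(i) Fix $\alpha\in(0,1)$. There is a constant $C_\alpha$ such that, with probability at least $1-\alpha$, the radius $d=C_\alpha\rho$ is safe and*
$$0\le R_d(g)-\mathbb Pg\le C_\alpha\rho\qquad\text{for all }g\in\mathcal G_h(\mathbb P).$$

*(ii) Let $U(g)$ be any estimates of $\mathbb Pg$ computed from the sample. For some $f\in\mathcal F_\beta(L)$, with probability at least $2/3$,*
$$\sup_{g\in\mathcal G_h(\mathbb P)}|U(g)-\mathbb Pg|\ge\kappa\rho.$$

*Proof:* Deferred to Appendix E. ∎

The hypotheses hold for $\beta=2$, $K\ge7$, and $h\asymp N^{-1/(K+4)}$, where $\rho\asymp N^{-5/(K+4)}$.

### 3.3 Random Second-Stage Costs

Random costs can make $Q(x,\cdot)$ concave, and the smoothing bias then has the wrong sign.

**Proposition 1** *Assume (A1) and (A3), let $h\asymp N^{-1/(K+4)}$, and fix a continuous density $f$ supported in $S$. There are $\kappa_f>0$ and a fixed program, in which only $q$ is random and $q$ is affine in $\xi$, such that with probability tending to one, $z(d)<z^*$ for all $d\le\kappa_fN^{-2/(K+4)}$.*

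*Proof:* Choose $a$ at which the marginal density $f_1$ of $\xi_1$ is positive, and let $g(\xi)=|\xi_1-a|$. By symmetry of $V$,
$$\mathbb P(Ag-g)=\mathbb E\int(|V_1|-|u|)^+f_1(a+u)\,du\ge\kappa'h^2$$
for some $\kappa'>0$ and all large $N$. Take $c=0$ and $Q(x,\xi)=\min\{(\xi_1-a)y:|y|\le1\}=-g(\xi)$. Lemma 1 and Chebyshev's inequality give $z(d)-z^*\le-\kappa'h^2+Cd+O_{\mathbb P}(N^{-1/2})$. The claim follows because $h^2\sqrt N\to\infty$. ∎

**Remark 3** *With $Q=g$ instead, the same calculation shows that RTSP overstates the cost by at least order $h^2$, even at $d=0$. A smaller radius lowers the weight of the worst-case cost over $\Omega$. It does not remove the bias from smoothing a kink that runs through the data.*

## 4 Conclusions

In this paper, we determined the smallest safe radius for convex recourse under (A1)–(A4), up to constants except in the dimensions where $\bar\rho\ne\rho$. At the usual bandwidth it is polynomially smaller than the radius of [8], whose order remains necessary once second-stage costs are random. We have not closed the logarithmic gaps, including the one at $K=6$ and $\beta=2$. Our constants are not explicit, and the analysis does not cover densities whose support reaches the boundary of $\Omega$.

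## Appendix A Proof of Lemma 1

*Proof:* By (A3) and (A4), the scaled kernel has mass at most $1/N$ outside the ball of radius $\tau$. Since $S_\tau\subseteq\Omega$, the distribution $\mathbb P_0$ is a mixture that gives weight at least $1-1/N$ to the convolution of $\mathbb P_N$ with the law of $V$. Hence $|\mathbb P_0g-\mathbb P_NAg|\le1/N$. The first claim follows from $R_d(g)\le\mathbb P_0g+d/2$.

For the second claim, let $\xi'$ minimize $g$ on $\Omega$, and let $\xi\in S_\tau$. The point $\xi''=\xi+\tau(\xi-\xi')/\operatorname{diam}\Omega$ lies in $\Omega$, and $\xi=\gamma\xi'+(1-\gamma)\xi''$. Thus $g\le1-\gamma$ on $S_\tau$, and $\mathbb P_NAg\le1-\gamma$.

Mix $\mathbb P_0$ with a density concentrated near a maximizer of $g$, giving that density weight $d/2$. The mixture stays in the ball. Passing to the limit gives
$$R_d(g)\ge(1-d/2)\mathbb P_0g+d/2\ge\mathbb P_NAg+\gamma d/2-1/N.\qquad∎$$

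## Appendix B Proof of Lemma 2

*Proof:* (i) Let $\Psi(t)=\int_{|u|\le t}\psi$, and let $\sigma_K$ be the area of the unit sphere. Define
$$\Phi(u)=\int_{|u|}^\infty\frac{\Psi(t)-\Psi(t/2)}{\sigma_Kt^{K-1}}\,dt.$$
The integrand is positive for $0<t<2$, zero for $t\ge2$, and $O(t)$ near zero. The radial formula for the Laplacian gives $\Delta\Phi=\psi_2-\psi_1$, so $\Phi$ is smooth by elliptic regularity. Scaling and integrating by parts give (4).

(ii) Suppose that the density of $V$ is at least $w\psi_r$. The difference is nonnegative and even, so Jensen's inequality gives

$$Ag-g\ge w(g_r-g). \tag{13}$$

By (A3), this applies with $r=ah$ for some constants $a,w\in(0,1]$. Convexity gives
$$\tfrac w2\big(g(\xi+v)-g(\xi)\big)\ge g(\xi+wv/2)-g(\xi).$$
With $r_0=wah/2$, it follows that $(Ag-g)/2\ge g_{r_0}-g$. Since $Ag\ge g$, this settles the compact case.

For the Gaussian kernel and $0\le j<J$, we have $r_{j+1}\le\min\{2^jh,\tau\}$ and $\psi_{r_{j+1}}\lesssim h^{-K}$. The density of $V$ is therefore at least $\kappa e^{-4^j}\psi_{r_{j+1}}$. By (13) and $g_{r_j}\ge g$, we get $Ag-g\ge\kappa e^{-4^j}D_jg$. Multiplying by $2^{-j-2}$ and summing gives $(Ag-g)/2\ge\sum_jw_jD_jg$ for $C_1$ large enough. Adding the two halves completes the proof. ∎

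## Appendix C Proof of Lemma 3

*Proof:* Write $r=r_j$. There are $O(r^{-K})$ cubes, and the cutoffs have bounded overlap. By (2) and integration by parts, for $g,g'\in\mathcal G$,

$$
a_i(g)\ge0,\qquad\sum_ia_i(g)\lesssim r^{2-K},\qquad|a_i(g)-a_i(g')|\lesssim\sup_{S_\tau}|g-g'|. \tag{14}
$$

As $0\in\mathcal G$, it suffices to treat $F_g=D_jg$ and $F_g=-D_jg$ separately, without the absolute value.

First, we use offset symmetrization, as in [11]. Put $a_g=\sum_ia_i(g)\mathbf 1_{B_i}$, so that $M_j(g)=\mathbb Pa_g$. Then
$$(\mathbb P_N-\mathbb P)F_g-\theta\mathbb Pa_g=(\mathbb P_N-\mathbb P)\big(F_g+\tfrac\theta2a_g\big)-\tfrac\theta2(\mathbb P_N+\mathbb P)a_g.$$
Replace $\mathbb P$ by an independent empirical distribution and exchange paired samples at random. With independent uniform signs $\epsilon_n$, the expected supremum is at most

$$
\frac2N\,\mathbb E\sup_{g}\sum_{n=1}^N\Big[\epsilon_n\big(F_g+\tfrac\theta2a_g\big)(\xi^n)-\tfrac\theta2a_g(\xi^n)\Big]. \tag{15}
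$$

Second, we condition on the sample and bound each cube separately. Write $\Phi(u)=\int\hat\Phi(v)e^{\mathrm iv^\top u}dv$. Let $\pi$ be the measure $|\hat\Phi(v)|dv$ plus a unit mass at zero. Its total mass $\pi_0$ is finite because $\Phi$ is smooth with compact support. Let $N_i$ be the number of samples in $B_i$, and put
$$Y_i=\int\Big|\sum_{n:\,\xi^n\in B_i}\epsilon_ne^{\mathrm iv^\top\xi^n/r}\Big|\,\pi(dv).$$
If $\xi\in B_i$ and $\Phi((\xi-y)/r)\ne0$, then the $i$th cutoff equals one at $y$. By (4), the samples in $B_i$ therefore contribute at most $a_i(g)(Y_i-\theta N_i/2)$ to the sum in (15).

Jensen's inequality, the bound $|z|\le\sqrt2\max\{|\operatorname{Re}z|,|\operatorname{Im}z|\}$, and Hoeffding's lemma give $\mathbb Ee^{tY_i}\le4\exp(t^2\pi_0^2N_i)$ for $t>0$. Take $t=\theta/(2\pi_0^2)$ and $E_i=t(Y_i-\theta N_i/2)^+$. Given the sample, the $E_i$ are independent and nonnegative, with $\mathbb Ee^{E_i}\le5$. It remains to prove

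$$
\mathbb E\sup_g\sum_ia_i(g)E_i\lesssim r^{2-K}. \tag{16}
$$

Third, we use convexity to limit the possible sets of cubes with large curvature. This avoids the logarithm that a maximum over $i$ would introduce. Let $u_k=2^kr^2$ for $k\ge0$. Since $a_i(g)\lesssim1$, only finitely many $k$ are needed below.

By (14) and Bronshtein's theorem, there is $\mathcal N_k\subseteq\mathcal G$ with $\log|\mathcal N_k|\lesssim u_k^{-K/2}$ such that every $g\in\mathcal G$ has some $g'\in\mathcal N_k$ with $\max_i|a_i(g)-a_i(g')|\le u_k/4$. For this $g'$,
$$\{i:a_i(g)>u_k\}\subseteq I_k(g'):=\{i:a_i(g')>3u_k/4\}\subseteq\{i:a_i(g)>u_k/2\}.$$
Define $T_k=\max_{g'\in\mathcal N_k}\sum_{i\in I_k(g')}(E_i-\log5)$. By independence, $\mathbb Ee^{T_k}\le|\mathcal N_k|$, so $\mathbb ET_k\le\log|\mathcal N_k|$.

Every $a\ge0$ satisfies $a\le u_0+\sum_ku_k\mathbf 1\{a>u_k\}$ and $\sum_ku_k\mathbf 1\{a>u_k/2\}\le4a$. Consequently,
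$$\sum_ia_i(g)E_i\le r^2\sum_iE_i+\sum_ku_kT_k+4\log5\sum_ia_i(g).$$
The first term has expectation $O(r^{2-K})$. The second has expectation at most $C\sum_ku_k^{1-K/2}\lesssim r^{2-K}$, since $K\ge3$. The third is $O(r^{2-K})$ uniformly in $g$, by (14). This proves (16). ∎

## Appendix D Proof of Lemma 4

*Proof:* Since $\Phi$ is bounded below on the unit ball, (4) gives $a_i(g)\lesssim D_{j+l}g(\xi)$ for every $\xi\in B_i$. Integrating against $\mathbb P$ proves the first bound.

For the second, put $\tilde f(y)=\int\Phi(v)f(y+r_{-1}v)\,dv$. By (4),
$$\mathbb PD_{-1}g=r_{-1}^2\int\tilde f\,\Delta g.$$
We claim that

$$
f(y+u)\lesssim2^{j\nu}\tilde f(y)+r_j^\beta\qquad\text{for all }y\text{ and }|u|\le r_{j+l}. \tag{17}
$$

This is immediate for $\beta=0$. For $\beta>0$, the odd terms cancel in the Taylor expansion of $f(y+u)+f(y-u)$. Hence there is a polynomial $\Pi_y$ of degree at most $\nu$ with
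$$|f(y+u)+f(y-u)-\Pi_y(u)|\lesssim|u|^\beta.$$
Since $f\ge0$, it follows that $\int\Phi(v)|\Pi_y(r_{-1}v)|\,dv\le2\tilde f(y)+Cr_{-1}^\beta$. All norms on polynomials of degree at most $\nu$ are equivalent, so
$$|\Pi_y(u)|\lesssim(1+|u|/r_{-1})^\nu\big(\tilde f(y)+r_{-1}^\beta\big).$$
Now $f(y-u)\ge0$ and $\nu\le\beta$ give (17).

For $y$ in the support of the $i$th cutoff, (17) yields $\mathbb P(B_i)\lesssim r_j^K(2^{j\nu}\tilde f(y)+r_j^\beta)$. Bounded overlap and (2) then give
$$M_j(g)\lesssim r_j^2\int_{S_\tau}\big(2^{j\nu}\tilde f+r_j^\beta\big)\Delta g\lesssim2^{j(2+\nu)}\mathbb PD_{-1}g+r_j^{2+\beta}.\qquad∎$$

## Appendix E Proof of Theorem 3

*Proof:* Under the hypotheses, $\bar\rho=\rho\asymp N^{-1/2}h^{(4+\beta-K)/2}$.

(i) Let $Z'=\sup_{g\in\mathcal G_h(\mathbb P)}(\mathbb P_N-\mathbb P)g$. Given $g\in\mathcal G_h(\mathbb P)$, take $r<h/2$ so small that $g'=g_r/2\in\mathcal G$. On the support of $\mathbb P$ we have $g'_{r_0}=g'=g/2$ and $D_{-1}g'=0$. Hence
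$$\tfrac12(\mathbb P_N-\mathbb P)g\le|(\mathbb P_N-\mathbb P)g'_{r_J}|+\sum_{j=0}^{J-1}|(\mathbb P_N-\mathbb P)D_jg'|,$$
which is the right side of (5) for $g'$. The proof of Theorem 1 therefore gives $\mathbb EZ'\lesssim\rho$.

Also $Ag=g$ on the support, so Lemma 1 gives $R_d(g)-\mathbb Pg\le Z'+d/2+1/N$. Markov's inequality and Theorem 1, each with failure probability $\alpha/2$, prove the claim.

(ii) Use the coordinates and parameters of Case 1 in the proof of Theorem 2, and put $p=m/M$, so that $Np\ge1$. For $\sigma\in\{-1,1\}^M$ and a small constant $\varepsilon\le1/2$, modify (12) by giving the $i$th bump mass $p+\varepsilon\sigma_i\sqrt{p/N}\in[p/2,3p/2]$. Give the remaining mass to $f_B$. The resulting distributions $\mathbb P_\sigma$ have densities in $\mathcal F_\beta(L)$.

By (9) and the calculation on $B_0$, one fixed affine rescaling places every $Q(x,\cdot)$ from (8) in every $\mathcal G_h(\mathbb P_\sigma)$. We suppress this rescaling.

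Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(\mathbb P_\sigma^{N}\,\|\,\mathbb P_{\sigma'}^{N})\le8\varepsilon^2M+8\varepsilon^2M^2p\le10\varepsilon^2M.$$
The Varshamov–Gilbert bound [14] provides a set $\Sigma$ of at least $2^{M/8}$ sign vectors with pairwise Hamming distances at least $M/8$. By Fano's inequality [14], every estimator $\hat\sigma\in\Sigma$ errs, under some $\sigma\in\Sigma$, with probability at least
$$1-\frac{10\varepsilon^2M+\log2}{\log|\Sigma|}\ge\frac23,$$
for $\varepsilon$ small and $N$ large.

Let $e_\sigma$ be the maximum of $|U(Q(x,\cdot))-\mathbb P_\sigma Q(x,\cdot)|$ over $x\in\{0\}\times\{\pm ts^2\}^M$, and let $\hat\sigma$ minimize it over $\Sigma$. If $\hat\sigma\ne\sigma$, take $x=(0,ts^2\sigma)$. Then

$$
4e_\sigma\ge2e_\sigma+2e_{\hat\sigma}\ge(\mathbb P_\sigma-\mathbb P_{\hat\sigma})\big(Q(x,\cdot)-Q(-x,\cdot)\big)\ge4ts^2\varepsilon\sqrt{p/N}\cdot\frac M8\asymp\rho.
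$$

This proves (ii). ∎
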